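# Inference of safe ω-languages from fewer and weaker prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A safe ω-language is determined by its finite prefixes. De la Higuera and Janodet proved that safe ω-regular languages are identifiable in polynomial time from existential positive and universal negative prefixes, with data polynomial in the size of a deterministic automaton. We replace this size by the *rank* $r$ of the language, the dimension of the space spanned by its residuals. The rank is at most the size of any unambiguous Büchi automaton, and can be exponentially smaller than the deterministic size. We give a polynomial algorithm that needs $O(r^2)$ prefixes of length $O(r^2)$, and show that this number of prefixes is optimal. We deduce that safety automata of any fixed ambiguity are polynomially identifiable. We also answer a question of the same authors by giving a class that is polynomially identifiable when all prefixes are existential.

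*MSC:* 68Q32; 68Q45

*Keywords:* Grammatical inference; Safety languages; Unambiguous Büchi automata; Characteristic samples

## 1. Introduction

In grammatical inference from given data [10,12], a learner is judged by its running time and by the size of the samples that force it to answer correctly. When the target is a property of a reactive system, behaviors are infinite but observations are finite, so the learner sees only prefixes.

This problem was formalized by de la Higuera and Janodet [11]. In their main theorem, a positive example has at least one good continuation and a negative example has none. They prove that the safe ω-regular languages are then identifiable in polynomial time, from data polynomial in the size of a deterministic automaton. They also prove that no larger class of ω-regular languages is identifiable. Two things remain to be improved: the amount of data, and the strength of the labels.

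Deterministic size can be a poor measure. Consider a controller that reads an $n$-bit register, reads a faulty copy of it, and must then report a position where the two differ. A deterministic automaton for this property has to store the register. An automaton that guesses the position needs only $O(n^2)$ states, and it is unambiguous, since the report confirms at most one guess.

Most other work takes ultimately periodic strings as examples. Maler and Pnueli [16] learn weak deterministic automata from queries. Angluin and Fisman [3] obtain polynomial samples for deterministic automata isomorphic to their right congruence, and rule them out for nondeterministic automata. Passive learners are also known for deterministic parity automata [7], history-deterministic co-Büchi automata [15] and syntactic families of dfa [6]. All the models learned in these papers have at least one state per non-empty residual, so they are exponentially large on our example. Angluin, Antonopoulos, Fisman and George [1,2] come closest to our approach: they encode the ultimately periodic strings of a language by a mod 2 multiplicity automaton, which covers *strongly* unambiguous Büchi automata. That encoding, however, can be superpolynomially larger than a deterministic safety automaton (Example 3).

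We use a parameter, the rank, that is bounded by all these sizes, and we need only finite prefixes. It is not enough to learn the set of prefixes as a multiplicity automaton [5], because its Hankel matrix may have exponential rank. We show that, for a safe language of rank $r$, the columns indexed by strings ending in an $r$-th power have rank exactly $r$, and that short columns suffice.

Sections 2 and 3 contain the definitions. In Section 4 we prove the main result (Theorem 10), its consequence for automata of bounded ambiguity, and lower bounds. In Section 5 we weaken the labels and treat the case, left open in [11], where negative prefixes are existential too.

## 2. Definitions

### 2.1. Strings, ω-languages and automata

The alphabet $\Sigma$ is fixed and ordered, and has at least two letters $a,b$. The empty string is $\lambda$. For $L\subseteq\Sigma^\omega$, let $\mathrm{Pref}(L)$ be the set of finite prefixes of its elements. The *residual* of $L$ by $u\in\Sigma^*$ is $u^{-1}L=\{\alpha\mid u\alpha\in L\}$. We write $[P]\in\{0,1\}$ for the truth value of a statement $P$.

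A language $L$ is *safe* if it contains every ω-string whose prefixes all lie in $\mathrm{Pref}(L)$. Residuals and intersections of safe languages are safe, and two safe languages with the same prefixes are equal. The class of safe ω-regular languages is $\mathrm{Safe}_\omega$.

A Büchi automaton accepts an ω-string if some run visits marked states infinitely often. It is *$k$-ambiguous* if no ω-string has more than $k$ accepting runs, and *unambiguous* if this holds for $k=1$. Its size is its number of states.

A *B-machine* is a Büchi automaton whose states are all marked. By König's lemma its language is safe. A *DB-machine* is a deterministic, possibly incomplete, B-machine. DB-machines recognize exactly $\mathrm{Safe}_\omega$ [11, Theorem 2].

### 2.2. The rank of an ω-language

Under symmetric difference $\oplus$, the ω-languages form a vector space over the two-element field $\mathbb F_2$. The maps $K\mapsto u^{-1}K$ are linear, and so are the forms $e_\alpha:K\mapsto[\alpha\in K]$.

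**Definition 1.** Let $V(L)$ be the space spanned by the residuals of $L$. The *rank* of $L$ is $\mathrm{rk}(L)=\dim V(L)$.

**Proposition 2.**

1. *If a $k$-ambiguous Büchi automaton with $n$ states recognizes $L$, then $\mathrm{rk}(L)\le n^k$.*
2. *$\mathrm{rk}(\Sigma^\omega\setminus L)\le \mathrm{rk}(L)+1$.*
3. *If $L$ is defined by a formula of linear temporal logic with $\ell$ subformulas, then $\mathrm{rk}(L)\le 2^\ell$.*

**Proof.** (1) We count runs, as is usual for bounded ambiguity [19]. Let $R_u$ be the set of states reached on $u$, and $L_q$ the language accepted from $q$. An ω-string lies in $j\le k$ of the languages $L_q$ with $q\in R_u$, and $2^j-1$ is odd exactly when $j>0$. Therefore

$$u^{-1}L=\bigoplus_{I\subseteq R_u,\ 1\le |I|\le k}\ \bigcap_{q\in I}L_q. \tag{1}$$

There are at most $n^k$ non-empty sets of at most $k$ states.

(2) We have $u^{-1}(\Sigma^\omega\setminus L)=\Sigma^\omega\oplus u^{-1}L$.

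(3) The set of subformulas true of $u\alpha$ depends only on $u$ and on the set of those true of $\alpha$. So every residual is a union of blocks of one partition with at most $2^\ell$ blocks. □

Recall that the least dimension of a multiplicity automaton for a set $P$ of finite strings is the rank of its Hankel matrix $([uv\in P])_{u,v}$ [5]. In [1,2] this is applied, over $\mathbb F_2$, to $L_\diamond=\{u\diamond v\mid uv^\omega\in L\}$, where $\diamond$ is a new letter. An ω-regular language is determined by its ultimately periodic strings, so a linear relation between rows $u\in\Sigma^*$ of this matrix also holds between the residuals $u^{-1}L$. Hence $\mathrm{rk}(L)$ is at most the Hankel rank of $L_\diamond$.

**Example 3.** The rank can be far below the other measures. Let $J$ denote an all-ones matrix.

(i) The controller of Section 1 corresponds to

$$L_n=\{xy\#1^i0^\omega\mid x,y\in\{0,1\}^n,\ 1\le i\le n,\ x_i\ne y_i\}.$$

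A B-machine with $O(n^2)$ states guesses $i$, counts positions and stores $x_i$. It is unambiguous, so $\mathrm{rk}(L_n)=O(n^2)$. But $xy\in\mathrm{Pref}(L_n)$ iff $x\neq y$. So $L_n$ has at least $2^n$ non-empty residuals, and the Hankel matrix of $\mathrm{Pref}(L_n)$ has a submatrix $J-\mathrm{Id}$ of rank at least $2^n-1$.

(ii) Let $p_1,\dots,p_k$ be the first $k$ primes. Consider the DB-machine with states $(l,i)$, where $1\le l\le k$ and $i\in\mathbb Z/p_l\mathbb Z$, starting in $(1,0)$. The letter $a$ increments $i$. The letter $b$ fixes every state, except that it sends $(l,1)$ to $(l+1,0)$ and is undefined on $(k,1)$. Then $(a^jb)^\omega$ is accepted iff some $p_l$ divides $j$.

In the Hankel matrix of $L_\diamond$, take the rows $\diamond a^i$ and columns $a^jb$ with $0\le i,j<\prod_l p_l$. The entries are $1-\prod_l[p_l\nmid i+j]$. By the Chinese remainder theorem, this is $J$ minus a Kronecker product of matrices of ranks at least $p_l-1$. Its rank is thus at least $\prod_l(p_l-1)-1$, whereas $\mathrm{rk}(L)\le\sum_l p_l$.

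### 2.3. Linear machines

**Definition 4.** A *linear machine* $H$ of dimension $d$ consists of a row vector $\iota\in\mathbb F_2^d$ and a $d\times d$ matrix $M_c$ for each letter $c$. For $u=c_1\cdots c_j$, put $M_u=M_{c_1}\cdots M_{c_j}$. The language $\mathcal L(H)$ consists of the ω-strings all of whose prefixes $u$ satisfy $\iota M_u\ne0$.

The non-zero vectors are the states of a DB-machine, so $\mathcal L(H)\in\mathrm{Safe}_\omega$. Conversely, the transition matrices of a DB-machine form a linear machine for the same language.

Two tests take polynomial time.

- We have $uy^\omega\in\mathcal L(H)$ iff $\iota M_uM_y^d\neq0$, because the kernels of the powers of $M_y$ are stationary from exponent $d$ on.
- Put $Z_0=\{0\}$ and $Z_{j+1}=\{x\mid xM_c\in Z_j\text{ for all }c\in\Sigma\}$. These subspaces increase and are stationary from $j=d$ on. By König's lemma, $u\in\mathrm{Pref}(\mathcal L(H))$ iff $\iota M_u\notin Z_d$.

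## 3. Identifying from prefixes

The notions of this section are those of [11].

### 3.1. Interpretations of the examples

**Definition 5.** A string $u$ is *∃-positive* for $L$ if $u^{-1}L\ne\emptyset$, and *∀-negative* otherwise. It is *∃-negative* if $u^{-1}L\neq\Sigma^\omega$, and *∀-positive* otherwise.

For $p,q\in\{\exists,\forall\}$, a *$(p,q)$-sample of $L$* is a pair $S=\langle S_+,S_-\rangle$ of finite sets, of $p$-positive and $q$-negative strings respectively. Its size $\|S\|$ is the sum of $|u|+1$ over its strings. A machine is *consistent* with $S$ if $S$ is a sample of its language.

Under $(\exists,\forall)$ each string has exactly one correct label. Under $(\exists,\exists)$ it may have both, and a sample may show only one of them.

### 3.2. Convergence criteria

**Definition 6.** A sample $C$ of $L$ is *characteristic* for an algorithm if, on every sample of $L$ containing $C$, the algorithm returns a representation of $L$.

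Let $\mathbb L$ be a class of languages and $\mathbb R$ a class of representations. The problem $\langle\mathbb L_{\mathbb R},\mathbf{idlim},(p,q)\rangle$ has *positive status* if there is an algorithm such that:

1. on every $(p,q)$-sample of a language of $\mathbb L$, it returns a consistent element of $\mathbb R$;
2. every language of $\mathbb L$ has a characteristic sample.

The criterion **polyid** requires in addition polynomial running time, and characteristic samples of size polynomial in that of a smallest representation in $\mathbb R$.

## 4. Results

We first establish some general lemmas, then the upper bounds, and finally the lower bounds. From Section 4.2 on, samples are $(\exists,\forall)$-samples unless stated otherwise.

### 4.1. General properties

All our negative results rest on a standard observation [10], valid under every interpretation.

**Lemma 7.** *Let $C$ and $C'$ be characteristic samples of distinct languages $L$ and $L'$ for the same algorithm. Then $C$ is not a sample of $L'$, or $C'$ is not a sample of $L$.*

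**Proof.** Otherwise the output on $C\cup C'$ would represent both languages. □

The next lemma is the key to the main theorem. Note that the elements of $V(L)$ need not be safe, and their deterministic automata may have exponentially many states.

**Lemma 8.** *Let $L$ be safe, of finite rank $r$. Every non-empty $K\in V(L)$ contains a string $xy^\omega$ with $y\neq\lambda$ and $|x|+|y|\le r$.*

Step 2 below adapts the extremal-word argument behind the independence theorem of Ufnarovskij and Chekanu (see [8, Theorem 2.13]). Step 3 is the usual chain argument for multiplicity automata [18].

**Proof.** *Step 1: $K$ has a non-empty safe residual.* Write $K=L_1\oplus\dots\oplus L_h$, where the $L_i$ are residuals of $L$, hence safe. Put $I(\alpha)=\{i\mid\alpha\in L_i\}$, so that $\alpha\in K$ iff $|I(\alpha)|$ is odd. Choose $\alpha\in K$ with $|I(\alpha)|$ minimum.

By safety, $\alpha$ has a prefix $u$ such that $u^{-1}L_i=\emptyset$ for all $i\notin I(\alpha)$. Then $I(u\beta)\subseteq I(\alpha)$ for every $\beta$. By minimality, $u\beta\in K$ iff $I(u\beta)=I(\alpha)$. Hence

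$$K'=u^{-1}K=\bigcap_{i\in I(\alpha)}u^{-1}L_i$$

is safe and non-empty. All its residuals belong to $V(L)$.

*Step 2: $K'$ contains a string of short period.* Build $\gamma$ letter by letter, always taking the least letter that keeps the prefix in $\mathrm{Pref}(K')$. By safety $\gamma\in K'$, and it is the lexicographically least element of $K'$. If $\gamma=v\beta$, then $\beta$ is the least element of $v^{-1}K'$.

Let $\beta_1<\dots<\beta_t$ be distinct suffixes of $\gamma$, and let $K_i$ be a residual of $K'$ with least element $\beta_i$. Then $e_{\beta_i}(K_i)=1$, and $e_{\beta_j}(K_i)=0$ for $j<i$. So the forms $e_{\beta_i}$ are linearly independent on $V(L)$, and $\gamma$ has at most $r$ distinct suffixes.

The sequence of suffixes of $\gamma$ therefore enters a cycle, say of length $p$. The set $Y$ of suffixes on this cycle consists of $p$ strings of the form $y^\omega$ with $|y|=p$, and their forms are independent.

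*Step 3: shortening the prefix.* In the dual of $V(L)$, let $W_j$ be spanned by the forms $e_{x\beta}$ with $|x|\le j$ and $\beta\in Y$. The space $W_{j+1}$ is spanned by $W_0$ and the forms $X\mapsto f(c^{-1}X)$ with $f\in W_j$ and $c\in\Sigma$. So the chain $W_0\subseteq W_1\subseteq\cdots$ is stationary as soon as two consecutive terms agree. As $\dim W_0=p$, the space $W_{r-p}$ contains every $W_j$.

In particular it contains $e_{u\gamma}$, and $e_{u\gamma}(K)=1$. Thus $e_{x\beta}(K)=1$ for some $\beta\in Y$ and some $x$ with $|x|\le r-p$. □

The forms $e_{xy^\omega}$ can be read off finite prefixes.

**Lemma 9.** *Let $L$ be safe, of finite rank $r$, and let $m\ge r$ and $y\ne\lambda$. For every $w$, we have $wy^\omega\in L$ iff $wy^m\in\mathrm{Pref}(L)$.*

**Proof.** The direct implication is clear. Suppose $wy^\omega\notin L$, and put $K_i=(wy^i)^{-1}L$. By safety there is a least $j$ with $K_j=\emptyset$.

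Suppose a non-trivial sum of $K_0,\dots,K_{j-1}$ is empty, and let $i$ be the least index in it. Taking the residual by $y^{j-1-i}$ gives $K_{j-1}=\emptyset$, a contradiction. So these $j$ languages are independent. Hence $j\le r\le m$ and $K_m=\emptyset$. □

### 4.2. On the identification of safe languages of small rank

For a sample $S$, let $D_S$ be the DB-machine accepting the ω-strings with no prefix in $S_-$. It is built in polynomial time from the prefix tree of $S_-$ and one state that loops on every letter. Its language contains the target, so it is consistent with $S$. It serves as a default answer.

**Algorithm 1.** `RankPrefixes`

```
Input:  a sample S = <S+, S->
Output: a linear machine

find the largest m in {0, ..., ||S||} such that Build(m) succeeds
if m exists and Build(m) is consistent with S then return Build(m)
else return D_S

procedure Build(m)
  B <- empty set;  queue <- (λ)
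  while the queue is not empty do
    remove its first string w
    E <- the strings z of the form x y^m, y ≠ λ, such that
         uz is in S+ ∪ S- for every u in B ∪ {w}
    for all u in B ∪ {w} do row(u) <- the vector ([uz ∈ S+]), z in E
    if row(w) is a linear combination of the row(u), u in B, then
      coef(w) <- the coefficients of one such combination
    else
      add w to B;  coef(w) <- the unit vector of w
      if |B| > m then fail
      append wc to the queue, for each letter c in order
    end if
  end while
  if |B| < m then fail
  pad all vectors coef(w) with zeros, so that they are indexed by B
  return ι = coef(λ) and the matrices M_c whose row u is coef(uc)
```

**Theorem 10.** *Algorithm 1 runs in polynomial time and returns a linear machine consistent with its input sample. Every safe language $L$ of finite rank $r$ has a characteristic sample of at most $r(|\Sigma|r+1)$ strings, each of length at most $r(r+1)$. On every sample of $L$ containing it, the algorithm returns the same machine, of dimension $r$.*

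**Proof.** `Build`$(m)$ handles at most $|\Sigma|m+1$ strings $w$. For each of them, $E$ consists of suffixes of sample strings, and one linear system is solved. Consistency is tested as in Section 2.3. This proves the first assertion.

*The sample.* By Lemma 8, the forms $e_{xy^\omega}$ with $|x|+|y|\le r$ have no common zero in $V(L)$ other than $\emptyset$, so they span its dual. Choose $\gamma_j=x_jy_j^\omega$, for $1\le j\le r$, among these strings so that the forms $e_{\gamma_j}$ are a basis. Put $z_j=x_jy_j^r$. Then $|z_j|\le r^2$.

Consider the *ideal run* of the while loop, in which $\mathrm{row}(u)$ is replaced by $u^{-1}L$. It ends with a prefix-closed set $B^*$ whose residuals are independent. Their span contains $L$ and is closed under residuals by letters, so they form a basis of $V(L)$. The strings handled form the set $W=\{\lambda\}\cup B^*\Sigma$, and have length at most $r$.

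Let $C$ consist of the strings $wz_j$, for $w\in W$ and $1\le j\le r$, with their correct labels. It satisfies the stated bounds. Let $S\supseteq C$ be a sample of $L$. Note that $\|S\|\ge r$.

*`Build`$(m)$ fails for $m>r$.* Let $m\ge r$. By Lemma 9, the entry of $\mathrm{row}(u)$ at $z=xy^m$ is $e_{xy^\omega}(u^{-1}L)$. So in each iteration the rows are the images of the corresponding residuals under one linear map. Consequently, whenever $w$ is added to $B$, its residual lies outside the span of the residuals of the earlier elements. Thus $|B|\le r$ throughout, and the procedure fails if $m>r$.

*`Build`$(r)$ returns $L$.* Suppose that the run has so far agreed with the ideal run. Then $B\cup\{w\}\subseteq W$, so $E$ contains $z_1,\dots,z_r$. The linear map above is then injective on $V(L)$, and the rows satisfy exactly the same linear relations as the residuals. By induction the two runs coincide.

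Hence `Build`$(r)$ succeeds, and $\mathrm{coef}(w)$ is the coordinate vector of $w^{-1}L$ in the basis given by $B^*$. So $M_c$ is the matrix of $K\mapsto c^{-1}K$, and

$$\iota M_u\text{ is the coordinate vector of }u^{-1}L,\quad\text{for every }u\in\Sigma^*. \tag{2}$$

Therefore $\iota M_u\neq0$ iff $u\in\mathrm{Pref}(L)$. As $L$ is safe, the machine recognizes $L$. It is consistent with $S$, so it is returned. □

**Corollary 11.** *Let $L$ be safe. If $L$ or its complement is recognized by a $k$-ambiguous Büchi automaton with $n$ states, then $L$ has a characteristic sample of size $O(n^{4k})$ for Algorithm 1. If $L$ is defined by a temporal formula with $\ell$ subformulas, it has one of size $2^{O(\ell)}$.*

**Proof.** Combine Proposition 2 and Theorem 10. □

Exchanging the labels gives the same bounds for the complements of safe languages, from $(\forall,\exists)$-samples.

Theorem 10 implies the main theorem of [11] (Theorem 18 there). To obtain a DB-machine, enumerate the reachable non-zero vectors of the output, and return $D_S$ if there are more than $\|S\|$. If the target has a DB-machine with $n$ states, then $r\le n$, and by (2) there are at most $n$ such vectors. So it suffices to add one string of length $n$ to $C$.

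The gain can be exponential. A polynomial algorithm that returns DB-machines needs samples of size $2^{\Omega(n)}$ for $L_n$ merely to have time to write its answer, while Algorithm 1 needs polynomial size. Likewise, safe temporal formulas of length $\ell$ can require $2^{2^{\Omega(\sqrt\ell)}}$ deterministic states [14], while Corollary 11 is singly exponential.

### 4.3. On machines of bounded ambiguity

Algorithm 1 returns linear machines. We now show that the output can be put in the same form as the target, as Definition 6 demands. Let $\mathbb{BM}_k$ be the class of $k$-ambiguous B-machines. Already $\mathbb{BM}_1$ contains all DB-machines and is exponentially more succinct.

**Theorem 12.** *For each fixed $k\geq 1$, the problem $\langle(\mathrm{Safe}_\omega)_{\mathbb{BM}_k},\mathbf{polyid},(\exists,\forall)\rangle$ has positive status.*

Unlike Theorem 10, this result uses one example as the code of a machine, which Definition 6 permits. The sample may also contain misleading codes, and Theorem 10 is what lets us discard them.

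**Proof.** Fix an encoding of $n$-state B-machines by strings of length $O(n^2)$ over $\Sigma$.

*The algorithm.* Compute the output $H$ of Algorithm 1. Then consider each string of $S$ that encodes a $k$-ambiguous B-machine $A$ consistent with $S$.

Both conditions are decidable in polynomial time. For consistency, $u\in\mathrm{Pref}(\mathcal L(A))$ iff a cycle is reachable from $R_u$. For ambiguity, run $k+1$ copies of $A$ in parallel and record which pairs of copies have already been in different states. Then $A$ fails to be $k$-ambiguous iff this product has a reachable cycle on which all pairs are recorded.

For such an $A$, let $\Gamma$ consist of:

- all $xy^\omega$ such that $y\ne\lambda$ and $xy$ is a factor of a string of $S$;
- for each state $q$ with $L_q\neq\emptyset$, one string of $L_q$ read along a simple path followed by a simple cycle.

Define the vector

$$\theta(u)=\big(\iota M_u,\ ([I\subseteq R_u])_{1\le|I|\le k}\big).$$

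Run the while loop of `Build` with $\theta$ in place of $\mathrm{row}$ and no bound $m$. In polynomial time this gives a set $U$ such that the span of $\theta(U)$ contains $\theta(\lambda)$ and $\theta(U\Sigma)$. Say that $A$ *passes* if $H$ and $A$ agree on $u\gamma$ for all $u\in U$ and $\gamma\in\Gamma$.

Return the first machine that passes, or $D_S$ if there is none. The time is polynomial, and the output is a consistent element of $\mathbb{BM}_k$.

*The sample.* Let $L$ be recognized by $A_0\in\mathbb{BM}_k$ with $n$ states. Add the code of $A_0$, correctly labeled, to the sample $C$ of Theorem 10. The size is $O(n^{4k})$. On any sample of $L$ containing these strings we have $\mathcal L(H)=L$, so $A_0$ passes.

It remains to show that every $A$ that passes recognizes $L$. Put $K=L\oplus\mathcal L(A)$. By (1) and (2), one linear map sends $\theta(u)$ to $u^{-1}K$ for all $u$. So the span of $\{u^{-1}K\mid u\in U\}$ contains $K$ and is closed under residuals. Since $A$ passes, each form $e_\gamma$ with $\gamma\in\Gamma$ vanishes on this span. Hence

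$$u\gamma\in L\iff u\gamma\in\mathcal L(A)\qquad\text{for all }u\in\Sigma^*,\ \gamma\in\Gamma.$$

Every non-empty residual of $L$ contains one of $\gamma_1,\dots,\gamma_r$, and these belong to $\Gamma$. Every non-empty residual of $\mathcal L(A)$ meets $\Gamma$ by construction. So $L$ and $\mathcal L(A)$ have the same prefixes. Both are safe, so they are equal. □

### 4.4. Lower bounds

**Theorem 13.** *Consider any algorithm for which every language of $\mathrm{Safe}_\omega$ has a characteristic sample, whatever its running time and its representations.*

1. *Some languages of rank at most $r$ need $\Omega(r^2)$ strings.*
2. *For fixed $k$, some $k$-ambiguous B-machines with at most $n$ states need samples of size $\Omega(n^k)$.*

So the number of strings in Theorem 10 is optimal up to a constant factor, and the exponent in Theorem 12 must grow linearly with $k$. In particular, Theorem 12 fails for unrestricted B-machines. Part 1 uses the averaging argument of [13], and part 2 the prime cycles of [3,10].

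**Proof.** Fix a characteristic sample for each language.

(1) Let $t\ge1$ and $X=\{a,b\}^{2t}$. For $F\subseteq X$, the language $K_F=Xa^\omega\cup Fb^\omega$ is finite, hence safe. It has fewer than $2^{t+1}$ non-empty residuals by strings of length at most $t$. Its other residuals are subsets of $\{a,b\}^{t-1}\{a^\omega,b^\omega\}$, a set of $2^t$ elements. So $\mathrm{rk}(K_F)\le3\cdot2^t$.

For $x\in X\setminus F$, the prefix sets of $K_F$ and $K_{F\cup\{x\}}$ differ only on $xb^+$. By Lemma 7, one of the two samples contains a string of $xb^+$. Thus, for each $x$, at least half of all the samples meet $xb^+$. The sets $xb^+$ are disjoint, so the samples contain at least $4^t/2$ strings on average. Take the largest $t$ with $3\cdot 2^t\le r$.

(2) For large $N$, choose $k$ distinct primes between $N$ and $2N$, with product $P$. Put

$$K=a^\omega\cup a^+b^\omega,\qquad K_P=a^\omega\cup\{a^jb^\omega\mid P\nmid j\}.$$

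A B-machine for $K_P$ guesses one of the primes, counts the letters $a$ modulo that prime, and may read $b^\omega$ from any non-zero residue. It is $k$-ambiguous and has at most $2kN+2$ states.

The two prefix sets agree on strings of length at most $P$. So for large $N$ the sample of $K$ is a sample of $K_P$. By Lemma 7, the sample of $K_P$ then contains a string longer than $P\ge N^k$. □

## 5. Inference from existential prefixes

A user who records the beginning of a faulty execution may stop before the fault has become unavoidable. The example is then only ∃-negative. De la Higuera and Janodet note that none of their classes is identifiable under $(\exists,\exists)$, and ask for one that is [11, Section 6]. In this section all samples are $(\exists,\exists)$-samples.

We use the three-valued monitors of runtime verification [4], in the following form.

**Definition 14.** A language of $\mathrm{Safe}_\omega$ is *solid* if each of its prefixes extends to a ∀-positive string.

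A *monitor* is a complete deterministic automaton with all states reachable, of one of two kinds. Either it has a single state, named $\top$ or $\bot$, or it has two absorbing states $\top$ and $\bot$, both reachable from every other state. The states $\top$ and $\bot$ are its *sinks*. It accepts the ω-strings whose run avoids $\bot$.

The *delay* of a monitor is the least $t\geq1$ such that, from every state, at least half of the strings of length $t$ lead to a sink.

The delay is finite, because a sink is reachable from every state. For the language of a monitor, a string is ∃-positive iff it does not lead to $\bot$, and ∃-negative iff it does not lead to $\top$. Deleting the transitions into $\bot$ gives a DB-machine.

The residuals of a solid language $L$ form a monitor, with $\top=\Sigma^\omega$ and $\bot=\emptyset$. Indeed, any other residual reaches $\top$ by solidity and $\bot$ by safety. We call it *the monitor of $L$*. It has at most one state more than any DB-machine for $L$.

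**Theorem 15.** *There is a polynomial algorithm that returns a consistent DB-machine on every sample, and has the following property. If the monitor of a solid language has $n$ states and delay $\tau$, then the language has a characteristic sample of size polynomial in $n+\tau$.*

The proof uses a suffix that makes existential labels as informative as universal ones. Say that $z$ *closes* a monitor if it leads every state to a sink. Let $\mathcal M_s$ be the set of monitors with at most $s$ states and delay at most $s$. Membership in $\mathcal M_s$ is decided in time polynomial in $s$ by counting paths. Put

$$g(s)=s\big((|\Sigma|s+2)\lceil\log_2s\rceil+2\big).$$

This function is increasing and polynomially bounded, and $g(s)\ge s$.

**Lemma 16.** *At least three quarters of the strings of length $g(s)$ close all the monitors of $\mathcal M_s$.*

**Proof.** Cut a uniformly random string into $g(s)/s$ blocks of length $s$. From any state, a block leads to a sink with probability at least $1/2$. So a given state of a given monitor avoids the sinks with probability at most $2^{-g(s)/s}$. There are at most $s^{|\Sigma|s+2}$ pairs formed of a transition table and a state. The union bound gives a failure probability of at most $1/4$. □

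We also use `RPNI` [17]. Given two disjoint finite sets of strings, it returns a consistent dfa in polynomial time. Every regular language has a characteristic sample for it, of size polynomial in the size of the minimal dfa.

**Proof of Theorem 15.** *The algorithm.* For each suffix $z$ of a string of $S$, form the sets $\{u\mid uz\in S_+\}$ and $\{u\mid uz\in S_-\}$. If they are disjoint, run `RPNI` on them and compute the minimal complete dfa of the result. Name its accepting absorbing state $\top$ and its rejecting absorbing state $\bot$, when they exist. If this gives a monitor consistent with $S$, call it a *candidate*.

Let $s_0$ be the least integer in $\{1,\dots,\|S\|\}$ such that $\mathcal M_{s_0}$ contains a candidate. Among the candidates in $\mathcal M_{g(s_0)}$, return one with the fewest states.

If $s_0$ does not exist, return a machine for $\Sigma^\ell a\Sigma^\omega$ with $\ell=\|S\|$. For this language every string of $S$ has both labels. So the algorithm is consistent, and it runs in polynomial time.

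*The sample.* Let $M$ be the monitor of the target $L$, and put $s=\max(n,\tau)$. By Lemma 16, choose $z$ of length $g(g(s))$ that closes all of $\mathcal M_{g(s)}$, and in particular $M$. Let $D$ be the set of strings $u$ such that $uz$ leads $M$ to $\top$.

With the accepting states $\{q\mid\delta(q,z)=\top\}$, the automaton $M$ is the minimal dfa of $D$. To see this, take two distinct residuals and an ω-string that lies in only one of them. By safety, one of its prefixes leads the other residual to $\bot$. By solidity, an extension of that prefix leads the first to $\top$.

Let $u_q$ be a shortest string leading to $q$, and let $U$ be the set of these strings. Let $E$ contain $\lambda$ and, for each pair of states, a string of length less than $n$ that separates them in this dfa. The sample $C$ has two parts.

(a) For each $u$ in $(U\cup U\Sigma)E$ or in the `RPNI` sample of $D$, include $uz$. Label it positive if $u\in D$, and negative otherwise.

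(b) Suppose that some integer $t\ge n$ satisfies $g(t)<s$, and take the largest one. Then $s>n$, so $\tau=s>g(t)$. Hence from some state $q$, more than half of the strings of length $g(t)$ avoid the sinks. By Lemma 16, one of them, $v$, closes all of $\mathcal M_t$. Include $u_qv$ with both labels. Then no monitor of $\mathcal M_t$ is consistent with $C$.

The size of $C$ is polynomial in $s$. Let $S\supseteq C$ be a sample of $L$.

*$M$ is a candidate.* As $z$ closes $M$, $uz\in S_+$ implies $u\in D$, and $uz\in S_-$ implies $u\notin D$. So for this $z$, `RPNI` receives a sample of $D$ that contains its characteristic sample, and we obtain $M$. Since $M\in\mathcal M_s$ and $s\le|z|\le\|S\|$, the integer $s_0$ exists and $s_0\le s$.

*A candidate $N\in\mathcal M_{g(s)}$ has at least $n$ states, and is isomorphic to $M$ if it has exactly $n$.* This is the classical argument of conformance testing [9]. Give each state $q$ of $M$ or $N$ the signature $(\delta(q,ez))_{e\in E}\in\{\top,\bot\}^E$. By (a) and consistency, each string of $U\cup U\Sigma$ reaches states with the same signature in $M$ and in $N$.

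The $n$ states of $M$ have distinct signatures, so $N$ has at least $n$ states. If it has exactly $n$, equality of signatures is a bijection that preserves the initial state and the transitions. It preserves the names of the sinks, since these can be read from their signatures.

*Conclusion.* Suppose that $g(s_0)<s$. The set $\mathcal M_{s_0}\subseteq\mathcal M_{g(s)}$ contains a candidate, so $s_0\ge n$. Then the integer $t$ of (b) exists and $s_0\le t$, which contradicts the consistency of that candidate.

Hence $s\le g(s_0)$, and $M\in\mathcal M_{g(s_0)}\subseteq\mathcal M_{g(s)}$. The returned candidate thus lies in $\mathcal M_{g(s)}$ and has at most $n$ states. It is therefore isomorphic to $M$. □

The *boundary* of a solid language is the set of ω-strings on which its monitor never reaches a sink. Let $\mathrm{Solid}$ be the class of solid languages, and $\mathrm{Solid}^c$ the subclass of those with countable boundary. The subclass contains every language $F\Sigma^\omega$ with $F$ finite. It also contains unbounded properties, such as the weak until $a^\omega\cup a^*b\Sigma^\omega$ over $\{a,b,c\}$. Let $\mathbb{DBM}$ be the class of DB-machines.

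**Theorem 17.**

1. *$\langle\mathrm{Solid}^c_{\mathbb{DBM}},\mathbf{polyid},(\exists,\exists)\rangle$ has positive status.*
2. *$\langle\mathrm{Solid}_{\mathbb{DBM}},\mathbf{idlim},(\exists,\exists)\rangle$ has positive status.*
3. *$\langle\mathrm{Solid}_{\mathbb{DBM}},\mathbf{polyid},(\exists,\exists)\rangle$ has negative status. More precisely, for every identifying algorithm and every $\ell\geq1$, some monitor with at most $\ell+3$ states and delay at most $\ell|\Sigma|^\ell+1$ needs a sample of size at least $(|\Sigma|^\ell-1)/2$.*

**Proof.** (1) Let $q$ be a state of the monitor other than a sink. If two distinct letters kept $q$ in its strongly connected component, there would be loops $v,v'$ on $q$ with different first letters. The boundary would then contain the uncountable set $u_q\{v,v'\}^\omega$.

So a random letter leaves the current component with probability at least $1/2$. A run changes component fewer than $n$ times, so the expected time to reach a sink is at most $2n$. Markov's inequality gives $\tau\le4n$, and Theorem 15 applies.

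(2) This follows from Theorem 15, since every delay is finite.

(3) For $w\in\Sigma^\ell$, let $K_w$ be the set of ω-strings in which the first occurrence of $w$, if there is one, is followed by $a$. The string-matching automaton of $w$, with two sinks added, is a monitor for $K_w$ with $\ell+3$ states. Among $|\Sigma|^\ell$ random blocks of length $\ell$, one equals $w$ with probability more than $1/2$. This gives the bound on the delay.

The languages $K_w$ are distinct, because $wb$ is a prefix of $K_{w'}$ exactly when $w'\ne w$. A string without the factor $w$ has both labels for $K_w$. So by Lemma 7, for $w\neq w'$, either $w'$ occurs as a factor in the sample of $K_w$, or $w$ occurs in that of $K_{w'}$. By averaging, some sample contains at least $(|\Sigma|^\ell-1)/2$ distinct factors of length $\ell$, and its size is at least this number. □

Thus the dependence on the delay in Theorem 15 cannot be removed.

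## 6. Conclusion

Safe ω-regular languages can be identified in polynomial time from a number of prefixes quadratic in their rank, and this number is optimal. With existential labels only, solid languages remain identifiable, and polynomially so when their boundary is countable. Several questions are left open.

- The sample of Theorem 10 has total length $O(r^4)$. When the rank is close to the deterministic size, this exceeds the cubic bound known for `RPNI`. We do not know the optimal total length.
- We proved that the characteristic samples exist, as the criterion requires, but did not study the cost of computing them.
- It would be preferable to obtain the B-machine of Theorem 12 without reading a code from the sample.
- Theorem 15 is stated in terms of the number of states of the monitor. It is open whether the rank can replace that number there too.
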